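\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}\def\Pr{\mathbb{P}}\def\E{\mathbb{E}}\def\C{\mathfrak{C}}
\def\cU{\mathcal{U}}\def\cT{\mathcal{T}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}\def\cE{\mathcal{E}}\def\cX{\mathcal{X}}\def\cY{\mathcal{Y}}
\def\bU{\mathbf{U}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\be{\mathbf{e}}
\def\bc{\mathbf{c}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dens}{dens}

\title{Tight Sampling Bounds via Kruskal's Inequality for Completing Tensors of Fixed Order and Rank with Nonzero Factor Minors}
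\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gomez-Leos and L\'opez showed that a rank-1 tensor in $\otimes_{i=1}^N\R^d$ with nonzero entries can be completed from uniform samples with no incoherence assumption. We determine how far this extends to higher rank when nonzero entries are replaced by nonzero minors.

Fix $N\ge2$ and $r$, and suppose that all $k_i\times k_i$ minors of the $i$th $d\times r$ factor matrix are nonzero. Let $\Delta=2r+N-1-\sum_i k_i$ be the deficit in Kruskal's inequality. We prove that the worst-case sample complexity of exact completion with failure probability $\delta\le1/3$ is
\[
\Theta\big(d^{\alpha}\log(1/\delta)+d^{\beta}\log d\big),
\]
where $\alpha$ and $\beta$ are $\Delta$ and $\Delta-r+\max_i k_i$, each clipped to $[1,N]$. Thus the rank-1 rate $d\log d$ persists exactly when $\Delta\le1$. When $\Delta\le0$, every such tensor has uniqueness threshold $d\log d+(r-1)d\log\log d+O(d)$. This sharpens the bound of Hamaguchi and Tanigawa for generic real tensors of rank at least two. Our upper bounds are information-theoretic.
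\end{abstract}

\section{Introduction}

Tensor completion asks us to reconstruct a tensor $\cU\in\otimes_{i=1}^N\R^d$ from a few of its $d^N$ entries, given that it has a short decomposition
\begin{equation}\label{eq:cp}
\cU=\sum_{j=1}^r \bu_{1,j}\otimes\cdots\otimes\bu_{N,j}.
\end{equation}
The matrices $\bU_i:=[\bu_{i,1},\dots,\bu_{i,r}]\in\R^{d\times r}$ are the \emph{factor matrices}. Some further hypothesis is needed, since a tensor with one nonzero entry already has rank 1. The usual choice is incoherence, which limits how unevenly the mass of the factors is spread.

Gomez-Leos and L\'opez~\cite{GL} showed that for $r=1$ a purely algebraic hypothesis is enough. If no entry is zero and $N$ is fixed, then $O(d^2\log d)$ uniform samples suffice, whatever the magnitudes of the entries, and $\Omega(d\log d)$ are necessary. They interpret this as a gap between rank 1 and general rank.

In this work we measure that gap. Their hypothesis says that the $1\times1$ minors of the factor matrices are nonzero. At rank $r$ it is the first of a family of hypotheses.

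\begin{definition}
Let $k_1,\dots,k_N\in[r]$. The class $\C=\C(d,r,k_1,\dots,k_N)$ consists of the tensors with a decomposition~\eqref{eq:cp} in which every $k_i\times k_i$ minor of $\bU_i$ is nonzero, for each $i\in[N]$.
\end{definition}

For $r=1$ this is the class of~\cite{GL}. We study the following problem.

\begin{tcolorbox}[colframe=black,colback=white,sharp corners]
\textbf{Problem:} Completion with Nonzero Minors

\textbf{Input:} $m$ independent uniform indices in $[d]^N$, and the entries of an unknown $\cU\in\C$ at those indices

\textbf{Output:} A tensor $\hat\cU$ that equals $\cU$ with probability at least $1-\delta$
\end{tcolorbox}

Let $m^*(\delta)$ be the least $m$ for which some estimator, possibly randomized, does this for every $\cU\in\C$.

\begin{theorem}[informal version of Theorem~\ref{thm:main}]
Fix $N\ge2$, $r$ and $\delta\le1/3$, and let $\Delta=2r+N-1-\sum_ik_i$. If $\Delta\le1$, then $m^*=\Theta(d\log d)$. Each further unit of $\Delta$ raises the exponent of $d$ by one, until it reaches $N$.
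\end{theorem}

The exponent is not monotone in the order. For example, suppose $r=5$ and all $2\times2$ minors are nonzero. For constant $\delta$, the sample complexity has the following orders of magnitude.
\[
\begin{array}{c|ccccccc}
N&2&3&4&5&6&7&\ge8\\\hline
m^*&d^2\log d&d^3\log d&d^4&d^4&d^3&d^2&d\log d
\end{array}
\]
The quantity $\Delta$ comes from the classical uniqueness theorem for fully observed tensors.

\begin{fact}[Kruskal~\cite{Kr}; Sidiropoulos and Bro~\cite{SB}]\label{fact:kruskal}
Consider a sum of $r$ product tensors of order $N$ in which any $k_i\ge1$ columns of the $i$th factor matrix are linearly independent. If $\sum_ik_i\ge2r+N-1$, then every expression of this tensor as a sum of at most $r$ product tensors has the same $r$ terms, up to order.
\end{fact}

\paragraph{Prior Work}
Most guarantees for tensor completion assume incoherence, for example~\cite{KS,LM}. The lower bound in~\cite{KS} uses block-diagonal tensors, whose factors have many zeros. The adaptive algorithm of Haselby, Karnik and Iwen~\cite{HKI} combines incoherence with a Kruskal-rank condition on submatrices of one factor, which resembles our hypothesis. Recent work on rank 1 without incoherence~\cite{CL,ZDN} concerns algorithms and stability under noise.

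The closest sampling results assume that the factors are generic~\cite{AW,HT}. For fixed $r$ and $N\ge3$, Hamaguchi and Tanigawa~\cite{HT} prove that $d\log d+rd\log\log d+o(d\log\log d)$ entries determine a tensor whose factor entries are algebraically independent. Their lower bound has $r-1$ in place of $r$. At rank 1, uniqueness depends only on the sampled positions, so their theorem already gives the $O(d\log d)$ bound conjectured in~\cite{GL}. Our contribution concerns $r\ge2$.

We use several ideas from elsewhere. The main algebraic tool is the splitting theorem of Lovitz and Petrov~\cite{LP}. Locating a nonzero entry near a prescribed set by a dimension count is in the spirit of rank concentration in identity testing~\cite{AGKS}. Our hard instances build on Derksen's examples showing that Kruskal's inequality is sharp~\cite{De}. They also use the fact that the moments of order at most $2r-2$ do not determine a measure with $r$ atoms, which is familiar from mixture models~\cite{Te,VS}.

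\paragraph{Our Result}
Write $\operatorname{clip}(s):=\max\{1,\min\{s,N\}\}$, and set
\[
\Delta:=2r-1-\sum_{i=1}^N(k_i-1),\qquad
\alpha:=\operatorname{clip}(\Delta),\qquad
\beta:=\operatorname{clip}\big(\Delta-r+\max_ik_i\big).
\]
Note that $\beta\le\alpha$.

\begin{theorem}\label{thm:main}
Let $N\ge2$, $d>r\ge1$, $k_1,\dots,k_N\in[r]$ and $0<\delta\le1/3$. Then
\[
m^*(\delta)=\Theta\big(d^\alpha\log(1/\delta)+d^\beta\log d\big),
\]
with constants depending only on $N$ and $r$.

Moreover, if $\Delta\ge1$, then every estimator using $m$ samples satisfies
\begin{equation}\label{eq:relative}
\sup_{\cU\in\C}\ \Pr\Big(\|\hat\cU-\cU\|_F\ge\tfrac12\|\cU\|_F\Big)\ \ge\ (1-d^{-\alpha})^m.
\end{equation}
\end{theorem}

\begin{remark}
In the hard instances, all minors of $\bU_i$ of order at most $k_i$ are positive. In particular, every entry of every factor is positive. The theorem also gives the optimal dependence on $\delta$ for these classes, a question raised in~\cite[footnote 1]{GL}. For constant $\delta$, the coupon collector factor $\log d$ appears if and only if $\alpha=\beta$.
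\end{remark}

When Kruskal's inequality holds, we can locate the threshold precisely. Here the competing tensors need not belong to $\C$.

\begin{theorem}\label{thm:sharp}
Fix $N,r,k_1,\dots,k_N$ with $\Delta\le0$. Let $d\to\infty$ and
\[
m=d\log d+(r-1)\,d\log\log d+\omega_d\, d .
\]
Uniformly over $\cU\in\C$, the following hold with probability tending to one.
\begin{enumerate}
\item If $\omega_d\to+\infty$, then $\cU$ is the only tensor of rank at most $r$ that agrees with the samples.
\item If $\omega_d\to-\infty$, then infinitely many tensors in $\C$ agree with the samples.
\end{enumerate}
\end{theorem}

Generic factors allow $k_i=r$, and then $\Delta\le0$ whenever $r\ge2$ and $N\ge3$. So for real tensors of rank $r\ge2$, Theorem~\ref{thm:sharp} closes the gap in~\cite{HT} and replaces genericity by an explicit condition.

\paragraph{Notation}
Tensors are calligraphic, while matrices and vectors are bold. We view a tensor as a function on $[d]^N$, and $\dens(\cF)$ is the fraction of entries of $\cF$ that are nonzero. The \emph{slice} $(i,a)$ is the set $\{x:x_i=a\}$, and $\cF|_{i,a}$ is the restriction of $\cF$ to it, a tensor of order $N-1$. For $A\subseteq[d]$, we write $\R^A$ for the span of the standard basis vectors $\be_a$ with $a\in A$.

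Each member of $\C$ comes with a fixed decomposition witnessing its membership. For that of $\cU$, we put $\cY_{i,j}:=\bigotimes_{l\ne i}\bu_{l,j}$. A tensor is \emph{consistent} if it agrees with $\cU$ on all samples. Logarithms are natural, and implied constants depend only on $N$ and $r$.

\section{Supports of Tensors with Nonzero Minors}

A \emph{box} is a product $B=\prod_iB_i$ with $B_i\subseteq[d]$ and $|B_i|=k_i$. We use the same word when one mode is omitted. The hypothesis on minors enters the upper bounds through one consequence:
\begin{equation}\label{eq:rank}
\text{any $s$ columns of $\bU_i$, restricted to $B_i$, have rank }\min\{k_i,s\}.
\end{equation}
Indeed, we may enlarge or shrink the set of columns to size $k_i$ and obtain an invertible matrix.

If $\Delta\le0$, then Fact~\ref{fact:kruskal} applies on every box. For larger $\Delta$ uniqueness on a box can fail, but we show that two distinct members of $\C$ still differ at an index with at most $\alpha$ coordinates outside any given box. Averaging over boxes gives the first part of the next lemma.

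\begin{lemma}\label{lem:support}
Let $c_0:=(r+1)^{-N}$, $\cU\in\C$ and $i\in[N]$.
\begin{enumerate}
\item[(a)] If $\cT\in\C$ and $\cT\ne\cU$, then $\dens(\cT-\cU)\ge c_0d^{-\alpha}$.
\item[(b)] Every nonzero linear combination $\cH$ of the tensors $\cU|_{i,a}$, $a\in[d]$, has $\dens(\cH)\ge c_0d^{-(\beta-1)}$.
\item[(c)] If $\beta=1$, then $\cY_{i,1},\dots,\cY_{i,r}$ are linearly independent on every box.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{sec:support}.\end{proof}

Our estimator is Algorithm~\ref{alg}. We make no claim about its running time.

\begin{algorithm}[h]
\caption{Consistent-Completion}\label{alg}
\begin{algorithmic}[1]
\Require Sampled indices and the corresponding entries of $\cU\in\C$
\State \textbf{return} any consistent $\hat\cU\in\C$
\end{algorithmic}
\end{algorithm}

At rank 1, the consistency equations can be linearized, and~\cite{GL} follows the rank of the resulting system as samples arrive. At higher rank the equations remain polynomial. We follow the Hilbert function of their solution set instead, which gives the next lemma. Bounds of this kind go back to Heintz and Schnorr~\cite{HS}, and our dimension count is related to that of R\'onyai, Babai and Ganapathy~\cite{RBG}.

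\begin{lemma}\label{lem:elim}
Let $X\subseteq\R^p$ be any set and let $D\ge1$ be an integer. Let $g_1,\dots,g_m$ be independent draws from a finitely supported distribution on polynomials of degree at most $D$. Suppose $\Pr(g_1(\bz)\ne0)\ge\epsilon$ for every $\bz\in X$. Then
\[
\Pr(g_1,\dots,g_m\text{ have a common zero in }X)\le(2D)^pe^{-\epsilon m/2}.
\]
\end{lemma}
\begin{proof}See Section~\ref{sec:elim}.\end{proof}

Applying Lemma~\ref{lem:elim} to all $rdN$ factor entries would give only $O(d^{\alpha+1})$ samples for constant $\delta$. Lemma~\ref{lem:support}(b) removes the extra factor of $d$. It implies that a competitor which differs noticeably from $\cU$ on only $b$ slices is described by $O(b+1)$ parameters.

\section{Proof of Lemma~\ref{lem:support}}\label{sec:support}

A finite nonempty family of nonzero vectors, with repetitions allowed, is \emph{connected} if it has no partition into two nonempty parts whose spans intersect only in $0$.

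\begin{fact}[splitting theorem, Lovitz and Petrov~\cite{LP}]\label{fact:split}
If a family of product tensors $\{\bv_{1,j}\otimes\cdots\otimes\bv_{n,j}\}_j$ is connected, then its span has dimension at least
\[
1+\sum_{i=1}^n\big(\dim\Span\{\bv_{i,j}\}_j-1\big).
\]
\end{fact}

The inequality is trivial for a single tensor, and also for $n\le1$, where an empty product is the scalar $1$. Note too that if $\{\cX_j\otimes\cY_j\}_j$ is connected, then so is $\{\cX_j\}_j$. A partition disconnecting the latter would disconnect the former.

The \emph{distance} from an index $x$ to a box $B$ is the number of $i$ with $x_i\notin B_i$. The following claim is the main step.

\begin{claim}\label{claim:box}
Let $\cF=\sum_{j\in J}\bv_{1,j}\otimes\cdots\otimes\bv_{n,j}$ be nonzero, and let $B$ be a box such that no $\bv_{i,j}$ vanishes identically on $B_i$. Let $h$ be the least distance from an index in the support of $\cF$ to $B$. Then some nonempty $K\subseteq J$ satisfies
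\[
|K|\ \ge\ h+1+\sum_{i=1}^n(\rho_i-1),\qquad\text{where }\rho_i:=\dim\Span\{\bv_{i,j}|_{B_i}:j\in K\}.
\]
\end{claim}

\begin{proof}
If $h=0$, any singleton works. Otherwise, let $x$ attain the minimum and let $S:=\{i:x_i\notin B_i\}$, so that $|S|=h$. From now on, restrict all vectors in mode $i$ to $B_i\cup\{x_i\}$.

An index $y$ in the restricted domain is at distance less than $h$ from $B$ unless $y_i=x_i$ for all $i\in S$. Therefore the restriction of $\cF$ equals $\cE\otimes\cG$, where $\cE:=\bigotimes_{i\in S}\be_{x_i}$ and $\cG$ is a nonzero tensor in the other modes. Note that $\cG$ need not be a product tensor.

Write the $j$th term as $\cX_j\otimes\cY_j$, where $\cX_j$ collects the modes in $S$. Choose $K\subseteq J$ minimal under inclusion such that
\begin{equation}\label{eq:minimal}
\sum_{j\in K}\cX_j\otimes\cY_j=\cE\otimes\cG_K\quad\text{for some }\cG_K\ne0.
\end{equation}
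Minimality makes two families connected.

First, $\{\cY_j\}_{j\in K}$ is connected. Suppose instead that $K=K_1\sqcup K_2$, with both parts nonempty and with spans $W_1,W_2$ meeting only in $0$. By~\eqref{eq:minimal}, we can write $\cG_K=\cG_1+\cG_2$ with $\cG_l\in W_l$. Projecting the second tensor factor onto $W_l$ gives $\sum_{j\in K_l}\cX_j\otimes\cY_j=\cE\otimes\cG_l$. One of $\cG_1,\cG_2$ is nonzero, contradicting minimality.

Second, $\{\cX_j\otimes\cY_j\}_{j\in K}\cup\{\cE\otimes(-\cG_K)\}$ is connected. This family sums to zero, so each part of a disconnecting partition would sum to zero. The part not containing $\cE\otimes(-\cG_K)$ could then be deleted from $K$.

The second family has $|K|+1$ members and is linearly dependent. Regard its members as products of two factors. Fact~\ref{fact:split} gives
\begin{equation}\label{eq:two}
|K|\ \ge\ \dim\Span\big(\{\cX_j\}_{j\in K}\cup\{\cE\}\big)+\dim\Span\{\cY_j\}_{j\in K}-1.
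\end{equation}
Both families on the right are connected and consist of product tensors, so Fact~\ref{fact:split} applies to each. For $i\in S$, the mode-$i$ factors of $\{\cX_j\}_{j\in K}\cup\{\cE\}$ span a space of dimension $\rho_i+1$. This is because the space contains $\be_{x_i}$, which spans the kernel of restriction to $B_i$. Hence~\eqref{eq:two} yields
\[
|K|\ \ge\ \Big(1+\sum_{i\in S}\rho_i\Big)+\Big(1+\sum_{i\notin S}(\rho_i-1)\Big)-1=h+1+\sum_{i=1}^n(\rho_i-1).\qedhere
\]
\end{proof}

\begin{claim}\label{claim:average}
Let $\cF$ have order $n\le N$, and let $0\le h\le n$. If every box is within distance $h$ of an index in the support of $\cF$, then $\dens(\cF)\ge c_0d^{-h}$.
\end{claim}

\begin{proof}
Choose a uniformly random box. A fixed index is within distance $h$ of it with probability at most $\binom nh(r/d)^{n-h}$. A union bound over the support gives
\[
1\le\dens(\cF)\,d^n\binom nh(r/d)^{n-h}\le\dens(\cF)\,d^h(r+1)^N.\qedhere
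\]
\end{proof}

We now prove the lemma. For $s\in[1,r]$, define
\[
\phi(s):=2s-1-\sum_{l=1}^N(\min\{k_l,s\}-1),\qquad
\psi_i(s):=s-1-\sum_{l\ne i}(\min\{k_l,s\}-1).
\]
Both functions are convex, so each is maximized at $s=1$ or $s=r$. Thus
\begin{equation}\label{eq:convex}
\phi(s)\le\max\{1,\Delta\},\qquad \psi_i(s)\le\max\{0,\Delta-r+k_i-1\}.
\end{equation}

For (a), apply Claim~\ref{claim:box} to the $2r$ terms of $\cT-\cU$ and any box. Its hypothesis holds by~\eqref{eq:rank}. Let $s$ be the larger of the numbers of terms that $K$ takes from $\cT$ and from $\cU$. Then $|K|\le2s$, and $\rho_l\ge\min\{k_l,s\}$ by~\eqref{eq:rank}. Hence $h\le\phi(s)$. Since also $h\le N$, \eqref{eq:convex} gives $h\le\alpha$. Claim~\ref{claim:average} now proves (a).

For (b), write $\cH=\sum_jc_j\cY_{i,j}$. Discard the terms with $c_j=0$, and absorb each remaining coefficient into a factor. Claim~\ref{claim:box} and~\eqref{eq:rank} give $h\le\psi_i(|K|)$ for every box. Since also $h\le N-1$, we get $h\le\beta-1$, and Claim~\ref{claim:average} applies again.

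For (c), suppose the tensors are dependent on some box, and take a minimal dependent subfamily, of size $s$. It is connected and spans a space of dimension $s-1$. Fact~\ref{fact:split} and~\eqref{eq:rank} give $\psi_i(s)\ge1$. But $\beta=1$ and $N\ge2$ imply $\Delta-r+k_i\le1$, so this contradicts~\eqref{eq:convex}.\qed

\section{Proof of Lemma~\ref{lem:elim}}\label{sec:elim}

For $Y\subseteq\R^p$ and an integer $n\ge0$, let $H_Y(n)$ be the dimension of the space of functions on $Y$ given by polynomials of degree at most $nD$. Define
\[
\Phi(Y):=\sum_{n\ge0}2^{-n}H_Y(n).
\]
If $Y$ is nonempty, then $\Phi(Y)\ge2$. Also
\begin{equation}\label{eq:initial}
\Phi(X)\le\sum_{n\ge0}2^{-n}\binom{nD+p}{p}\le D^p\sum_{n\ge0}2^{-n}\binom{n+p}{p}=2(2D)^p.
\end{equation}

Fix $Y\subseteq X$, draw one polynomial $g$, and let $Y':=\{\bz\in Y:g(\bz)=0\}$. Restriction from $Y$ to $Y'$ is surjective on polynomial functions of degree at most $(n+1)D$. Its kernel contains the functions $gf$ with $\deg f\le nD$, and these form a space of dimension $H_{Y\setminus Y'}(n)$. Therefore
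\[
H_{Y'}(n+1)\le H_Y(n+1)-H_{Y\setminus Y'}(n).
\]
Before drawing $g$, choose $H_Y(n)$ points of $Y$ whose evaluation functionals are independent on polynomials of degree at most $nD$. Each lies in $Y\setminus Y'$ with probability at least $\epsilon$. Hence $\E H_{Y\setminus Y'}(n)\ge\epsilon H_Y(n)$. Summing over $n$, and using $H_{Y'}(0)\le H_Y(0)$, we obtain
\[
\E\,\Phi(Y')\le(1-\epsilon/2)\,\Phi(Y).
\]
By iteration, the set $X_m$ of common zeros in $X$ satisfies $\E\,\Phi(X_m)\le e^{-\epsilon m/2}\Phi(X)$. Markov's inequality and~\eqref{eq:initial} finish the proof.\qed

\section{Proof of Theorem~\ref{thm:main}, Upper Bound}\label{sec:upper}

Fix $\cU\in\C$. Let $V_i$ be the column space of $\bU_i$, and set $\tau:=c_0d^{-(\beta-1)}/(r+1)$. For a competitor $\cT\in\C$, define
\[
A_i(\cT):=\big\{a\in[d]:\dens\big((\cT-\cU)|_{i,a}\big)\ge\tau\big\}.
\]

\begin{claim}\label{claim:parameters}
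The tensor $\cT$ is a sum of $r$ product tensors whose mode-$i$ factors lie in $W_i:=V_i+\R^{A_i(\cT)}$, for every $i$.
\end{claim}

\begin{proof}
The space $W_i^\perp$ consists of the linear dependencies among the rows of $\bU_i$ outside $A_i(\cT)$. These rows lie in $\R^r$, so $W_i^\perp$ is spanned by vectors $\bc$ with at most $r+1$ nonzero coordinates. For such a vector, $\sum_ac_a\,\cU|_{i,a}=0$. Consequently
\[
\sum_ac_a\,\cT|_{i,a}=\sum_ac_a\,(\cT-\cU)|_{i,a}
\]
has density less than $(r+1)\tau=c_0d^{-(\beta-1)}$. By Lemma~\ref{lem:support}(b) applied to $\cT$, it is zero. Thus orthogonal projection onto $W_i$ in mode $i$ fixes $\cT$. Apply these $N$ projections to the factors of $\cT$.
\end{proof}

Fix sets $A_1,\dots,A_N\subseteq[d]$ and put $b:=\sum_i|A_i|$. Consider the tensors $\cT\in\C\setminus\{\cU\}$ with $A_i(\cT)=A_i$ for all $i$. Choose bases of the spaces $V_i+\R^{A_i}$. By Claim~\ref{claim:parameters}, each of these tensors has the form $\cT_{\bz}$, where $\bz$ lists the at most $r(Nr+b)$ coordinates of its factors. Every entry of $\cT_{\bz}$ is a polynomial of degree at most $N$ in $\bz$.

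We apply Lemma~\ref{lem:elim} to the set $X$ of parameters describing these tensors, with $g(\bz)=\cT_{\bz}(x)-\cU(x)$ for a uniform index $x$.

If $b=0$, we may take $\epsilon=c_0d^{-\alpha}$ by Lemma~\ref{lem:support}(a). If $b\ge1$, then some $A_i$ has at least $b/N$ elements. The corresponding slices are disjoint, so we may take $\epsilon=b\tau/(Nd)$. There are at most $(Nd)^b$ choices of sets with a given $b$. Hence Algorithm~\ref{alg} fails with probability at most
\[
(2N)^{Nr^2}\exp\Big(-\frac{c_0m}{2d^\alpha}\Big)+\sum_{b\ge1}q^b,
\]
where
\[
q:=Nd\,(2N)^{r(Nr+1)}\exp\Big(-\frac{c_0m}{2N(r+1)d^\beta}\Big).
\]
This is at most $\delta$ once $m$ exceeds a large constant multiple of $d^\alpha\log(1/\delta)+d^\beta\log(d/\delta)$. Since $\beta\le\alpha$, the upper bound follows.\qed

\begin{remark}
After only $O(d^\beta\log(d/\delta))$ samples, with probability at least $1-\delta$, all consistent members of $\C$ lie in $V_1\otimes\cdots\otimes V_N$. Their span then has dimension at most $r^N$, so $r^N$ adaptively chosen entries identify $\cU$. The term $d^\alpha$ is the cost of learning these last few parameters from uniform samples.
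\end{remark}

\section{Proof of Theorem~\ref{thm:main}, Lower Bound}

We construct one family of hard instances for each term. Both use the following factors. Given $S\subseteq[N]$, define
\[
p_{i,a}(t):=\sum_{l=0}^{k_i-1}(at)^l+\mathbf 1[i\in S,\ a=d]\;t^{k_i}\qquad(i\in[N],\ a\in[d]).
\]
So in each mode of $S$, the last polynomial has degree one higher than the others.

\begin{claim}\label{claim:positive}
If $0<t_1<\dots<t_r$, then all minors of order at most $k_i$ of the matrix $(p_{i,a}(t_j))_{a\in[d],\,j\in[r]}$ are positive.
\end{claim}

\begin{proof}
The matrix equals $\mathbf R\mathbf V$, where $\mathbf V_{l,j}=t_j^l$ for $0\le l\le k_i$. The first $k_i$ columns of $\mathbf R$ have entries $a^l$, and its last column is $\be_d$ or $0$.

All minors of a Vandermonde matrix with increasing positive nodes are positive. This covers $\mathbf V$ and the first $k_i$ columns of $\mathbf R$. A minor of $\mathbf R$ using the last column is nonnegative, by expansion along that column. So in the Cauchy--Binet expansion of a minor of order $s\le k_i$, every term is nonnegative. The term using the first $s$ columns of $\mathbf R$ is positive.
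\end{proof}

\begin{claim}\label{claim:moments}
For every $\theta\ge0$ there are nodes $0<t_1<\dots<t_r$ and weights $w_j>0$ whose moments $M_n(\theta):=\sum_jw_jt_j^n$ satisfy
\[
M_n(\theta)=M_n(0)\quad(0\le n\le2r-2),\qquad M_{2r-1}(\theta)=M_{2r-1}(0)+\theta.
\]
\end{claim}

\begin{proof}
We use the classical Jacobi matrix construction. Let $\mathbf P$ be the adjacency matrix of the path on $[r]$, and let $\mathbf J:=3\mathbf I+\mathbf P+\theta\,\be_r\be_r^\top$. This matrix is positive definite, and $\be_1,\mathbf J\be_1,\dots,\mathbf J^{r-1}\be_1$ are independent. Hence it has $r$ distinct positive eigenvalues $t_j$, and $\be_1^\top\mathbf J^n\be_1=\sum_jw_jt_j^n$ with all $w_j>0$.

The left side is a weighted count of closed walks of length $n$ from vertex $1$. A walk involves $\theta$ only if it uses the loop at $r$, which requires $n\ge2r-1$. For $n=2r-1$ there is exactly one such walk, and its weight is $3+\theta$.
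\end{proof}

\paragraph{The term $d^\alpha\log(1/\delta)$.}
Suppose $\Delta\ge1$, so that $\alpha\le\Delta$. Take $S=[\alpha]$ and $\Gamma:=\{x:x_1=\dots=x_\alpha=d\}$. With the nodes and weights of Claim~\ref{claim:moments}, define
\[
\cU_\theta(x):=\sum_{j=1}^rw_jQ_x(t_j),\qquad Q_x(t):=t^{\Delta-\alpha}\prod_{i=1}^Np_{i,x_i}(t).
\]
Absorb the positive scalars $w_jt_j^{\Delta-\alpha}$ into the first factor matrix. Claim~\ref{claim:positive} then shows that $\cU_\theta\in\C$. By the definition of $\Delta$,
\[
\deg Q_x=2r-1-\alpha+|\{i\in S:x_i=d\}|.
\]
This is $2r-1$ on $\Gamma$ and at most $2r-2$ elsewhere. Therefore $\cU_\theta=\cU_0+\theta\cG$, where $\cG$ is positive on $\Gamma$ and zero elsewhere.

Since $\|\cU_\theta\|_F\to\infty$, for any $L$ we can choose $L$ values of $\theta$ for which the norms increase by factors of at least $3$. No single output has relative error below $1/2$ for two of these tensors.

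The samples miss $\Gamma$ with probability $(1-d^{-\alpha})^m$. Conditioned on this event, the distribution of the output does not depend on $\theta$. So for one of the $L$ tensors, the relative error is at least $1/2$ with probability at least $(1-1/L)(1-d^{-\alpha})^m$. Letting $L\to\infty$ proves~\eqref{eq:relative}. Using $-\log(1-z)\le z/(1-z)$, we conclude that
\begin{equation}\label{eq:lb1}
m^*(\delta)\ge(d^\alpha-1)\log(1/\delta).
\end{equation}

\paragraph{The term $d^\beta\log d$.}
Now let $\Delta$ be arbitrary, and order the modes so that $k_1=\max_ik_i$. Take $S=\{2,\dots,\beta\}$ and $t_j=j$. Let $\cU$ have the factor matrices of Claim~\ref{claim:positive}.

There is a vector $\bc\in\R^r$ such that $\cH:=\sum_jc_j\cY_{1,j}$ is nonzero and vanishes unless $x_i=d$ for all $i\in S$. If $\beta=1$, take $\bc=\be_1$. If $\beta\ge2$, then $\beta\le\Delta-r+k_1$, which rearranges to
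\[
n:=\sum_{i\ge2}(k_i-1)+\beta-1\le r-1.
\]
We can therefore solve $\sum_jc_jt_j^l=0$ for $0\le l<n$ together with $\sum_jc_jt_j^n=1$. The polynomial $\prod_{i\ge2}p_{i,x_i}$ has degree $n$ when $x_i=d$ for all $i\in S$, and smaller degree otherwise. So this $\bc$ works.

Replacing $\bU_1$ by $\bU_1+\bz\bc^\top$ produces the tensor $\cU+\bz\otimes\cH$. For all $\bz$ in a small cube $[-\eta,\eta]^d$, the relevant minors stay positive, so this tensor lies in $\C$. The coordinate $z_a$ affects only the entries in
\[
\Gamma_a:=\{x:x_1=a,\ x_i=d\text{ for all }i\in S\}.
\]
These $d$ sets are disjoint, and each has measure $d^{-\beta}$.

Let $Z$ count the sets $\Gamma_a$ that receive no sample. Draw the $z_a$ independently and uniformly from an $L$-element subset of $[-\eta,\eta]$. Given $Z>0$, any estimator succeeds with probability at most $1/L$. As $L$ is arbitrary, a failure probability of at most $\delta$ on all of $\C$ requires $\Pr(Z>0)\le\delta$.

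We have $\E Z=d(1-d^{-\beta})^m$. The indicators summed in $Z$ are pairwise nonpositively correlated, since $1-2d^{-\beta}\le(1-d^{-\beta})^2$. Hence
\[
\delta\ge\Pr(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{\E Z}{1+\E Z}.
\]
For $\delta\le1/3$ this forces $\E Z\le3\delta/2$, and so
\begin{equation}\label{eq:lb2}
m^*(\delta)\ge(d^\beta-1)\log\frac{2d}{3\delta}\ge(d^\beta-1)\max\{\log d,\log(1/\delta)\}.
\end{equation}
If $\Delta\ge1$, then~\eqref{eq:lb1} and~\eqref{eq:lb2} together give the lower bound. If $\Delta\le0$, then $\alpha=\beta=1$, and~\eqref{eq:lb2} alone gives it.\qed

\section{Proof of Theorem~\ref{thm:sharp}}

Here $\Delta\le0$, so $\beta=1$. For an index $x$, let $\by_i(x)\in\R^r$ list the values of $\cY_{i,1},\dots,\cY_{i,r}$ at $(x_l)_{l\ne i}$. Then $\cU(x)$ is the inner product of $\by_i(x)$ with row $x_i$ of $\bU_i$. We identify the slice $(i,a)$ with row $a$ of the $i$th factor matrix. We need two classical results.

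\begin{fact}[Erd\H os and R\'enyi~\cite{ER}]\label{fact:coupon}
For fixed $r$, the number of uniform draws needed to see each of $d$ coupons $r$ times is $d\log d+(r-1)d\log\log d+d\,\xi_d$, where $\xi_d$ is bounded in probability.
\end{fact}

\begin{fact}[Erd\H os~\cite{Er}]\label{fact:erdos}
For fixed $n$ and $r$ there is $\gamma>0$ such that any subset of $[d]^n$ containing no product of $n$ sets of size $r$ has $O(d^{n-\gamma})$ elements.
\end{fact}

Suppose first that $\omega_d\to-\infty$. By Fact~\ref{fact:coupon}, with probability tending to one, some slice $(1,a)$ contains fewer than $r$ samples. Choose $\bc\ne0$ orthogonal to $\by_1(x)$ for each of them, and add a small multiple of $\bc^\top$ to row $a$ of $\bU_1$. The resulting tensors are consistent and lie in $\C$. They are distinct by Lemma~\ref{lem:support}(c). This proves the second statement.

Now suppose $\omega_d\to+\infty$. Additional samples preserve uniqueness, so we may assume $d\log d\le m\le2d\log d$.

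\begin{claim}\label{claim:few}
There is a constant $C$ such that the following holds with probability tending to one. Every consistent tensor of rank at most $r$ has factor matrices that differ from $\bU_1,\dots,\bU_N$ in at most $Cd/\log d$ rows in total.
\end{claim}

\begin{proof}
Let $\epsilon:=4rN\log(2N)/\log d$. Apply Lemma~\ref{lem:elim} with all $rdN$ factor entries as parameters and with $D=N$. With probability at least $1-(2N)^{-rdN}$, every consistent $\cT$ of rank at most $r$ has $\dens(\cT-\cU)<\epsilon$.

Fix such a $\cT$, and choose a uniformly random box $B$. Let $B^{(i)}$ be $B$ with its $i$th side replaced by $[d]$. The expected number of disagreements between $\cT$ and $\cU$ is at most $r^N\epsilon$ on $B$, and at most $r^Nd\epsilon$ on each $B^{(i)}$. By Markov's inequality, for large $d$ there is a box with no disagreement on $B$ and at most $2Nr^Nd\epsilon$ disagreements in total on the sets $B^{(i)}$.

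By~\eqref{eq:rank}, Fact~\ref{fact:kruskal} applies to the restriction of $\cU$ to $B$. We may therefore permute the terms of $\cT$ and rescale their factors so that its $i$th factor matrix agrees with $\bU_i$ on $B_i$, for all $i$. If the two matrices differ in row $a$, then Lemma~\ref{lem:support}(c) gives a disagreement at an index of $B^{(i)}$ with $x_i=a$. So at most $2Nr^Nd\epsilon$ rows differ.
\end{proof}

Let $A$ be a set of slices. Call a sample \emph{private} to $(i,a)\in A$ if it lies in that slice and in no other slice of $A$. Say that $(i,a)$ is \emph{pinned in $A$} if the vectors $\by_i(x)$ of its private samples span $\R^r$. The next claim adapts the usual union bound for the connectivity of a random graph.

\begin{claim}\label{claim:pinned}
With probability tending to one, every nonempty set $A$ of at most $Cd/\log d$ slices has a member that is pinned in $A$.
\end{claim}

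\begin{proof}
The property is preserved by adding samples, and a Poisson variable of mean $m-d$ is at most $m$ with probability tending to one. So we may use a Poisson number of samples with this mean. Each slice then receives a Poisson number of samples with mean $\lambda:=m/d-1$, and disjoint sets of indices receive independent samples.

For $\bc\ne0$, the zero set of $\sum_jc_j\cY_{i,j}$ contains no box, by Lemma~\ref{lem:support}(c). By Fact~\ref{fact:erdos}, a uniform point $x$ of a slice $(i,a)$ therefore has $\by_i(x)$ in any given proper subspace with probability $O(d^{-\gamma})$.

Fix $A$ and $(i,a)\in A$, and reveal the samples in this slice one at a time. Each fails to be private with probability at most $|A|/d$. So, until the private samples span $\R^r$, each new sample enlarges their span with conditional probability at least
\[
1-C/\log d-O(d^{-\gamma})=1-O(1/\log d).
\]
Since $\lambda\le2\log d$, Poisson thinning gives
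\[
\Pr\big((i,a)\text{ is not pinned in }A\big)\le\Pr\big(\operatorname{Poisson}(\lambda-O(1))<r\big)=O(\lambda^{r-1}e^{-\lambda}).
\]
The right side is at most $C'e^{-\omega_d}/d$ for a constant $C'$.

For different members of $A$, these events concern disjoint sets of indices, so they are independent. The probability that some $A$ has no pinned member is thus at most
\[
\sum_{b\ge1}\binom{Nd}{b}\Big(\frac{C'e^{-\omega_d}}{d}\Big)^b\le\exp\big(NC'e^{-\omega_d}\big)-1\longrightarrow0.\qedhere
\]
\end{proof}

Assume the conclusions of both claims, and let $\cT$ be consistent and of rank at most $r$. Let $A$ be the set of differing rows from Claim~\ref{claim:few}. If $A$ is nonempty, some $(i,a)$ is pinned in $A$. Let $\bv\ne0$ be the difference between the two factor matrices in that row.

At a private sample $x$, all the other rows involved agree, so
\[
0=\cT(x)-\cU(x)=\langle\bv,\by_i(x)\rangle.
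\]
These vectors $\by_i(x)$ span $\R^r$, which forces $\bv=0$, a contradiction. Hence $A$ is empty and $\cT=\cU$. All estimates were uniform in $\cU$.\qed

\section{Open Questions}

At rank 1, linear algebra finds a consistent tensor in polynomial time~\cite{GL}. Our proofs do not show which of the higher-rank rates can be attained efficiently on all of $\C$. Our constants are exponential in $N$, so the dependence on growing $N$ and $r$ also remains to be determined. Finally, for $r\ge2$ and $\Delta=1$, the sample complexity is $\Theta(d\log d)$, but Kruskal's theorem no longer applies on a box. It would be interesting to know whether the threshold of Theorem~\ref{thm:sharp} changes in this boundary case.

\end{document}
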